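# An adaptive accelerated descent algorithm with optimal complexity for convex multiobjective composite problems with Hölder gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiobjective problems in which each objective is the sum of a finite convex function $G_j$ and a proper, closed, convex function $H_j$. We propose an accelerated proximal algorithm with one stepsize per objective, computed from gradient differences. It never evaluates $G_j$ and never increases any objective. It needs no smoothness constant, distance bound or target accuracy.

Suppose that $\nabla G_j$ is Hölder continuous, with exponent $\nu_j>0$ and constant $M_j$, within distance $16D$ of the starting point, and that the initial search radius is at most $16D$. Then, for all tolerances $\varepsilon_1,\dots,\varepsilon_m$ at once, after
$$\mathcal O\Big(\max_j\,(M_jD^{1+\nu_j}/\varepsilon_j)^{2/(1+3\nu_j)}\Big)$$
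iterations plus lower-order terms, no point within distance $D$ of the start improves every objective by more than its tolerance. The hidden constant depends only on $\min_j\nu_j$. In high dimension, a matching lower bound holds for all deterministic first-order methods whose output is at least as good as the start in every objective.

Nonsmooth $G_j$ cost one logarithmic factor. For strongly convex objectives with Lipschitz gradients, a restarted version converges R-linearly to a Pareto optimal solution.

**Keywords:** convex multiobjective programming, multiobjective composite optimization, proximal gradient method, adaptive stepsize, acceleration, oracle complexity

## 1. Introduction

The objectives of a practical model are seldom alike. They have different units, and some are much smoother than others. We consider
$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=G_j+H_j, \tag{P}$$
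under the following standing assumption.

**Assumption 1.** For every $j$:

(i) $G_j:\mathbb R^n\to\mathbb R$ is convex. Where it is not differentiable, $\nabla G_j$ denotes a fixed choice of subgradient.

(ii) $H_j:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.

The proximal gradient method for (P) is due to Tanabe et al. [1]. Hoai, Khanh and Yao [2] equipped it with stepsizes computed from gradient differences, requiring neither a line search nor values of $G_j$. For convex problems with globally Lipschitz gradients, they obtain the rate $\mathcal O(1/K)$. Both this rate and the descent property begin at an unquantified iteration, and the objective of largest curvature sets the stepsize for all the others. This raises the question of how much can be achieved with the same gradient information.

The rate $\mathcal O(1/K^2)$ is known for Lipschitz gradients with a common stepsize, either fixed or found by backtracking [3, 4, 5]. The method of Sonntag and Peitz [4] treats $H_j=0$ without objective values. Monotone variants compare objective values [6].

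Chen et al. [7] combine acceleration with a separate scaling of each objective, using the individual Lipschitz constants. Recent work adapts to the individual constants [8], adapts to Hölder smoothness [9], or avoids objective values [10], in each case without acceleration.

For a single objective, the optimal rates for unknown Hölder smoothness are attained in [11, 12] using function values and the target accuracy, and in [13] using function values and expanding balls. Methods that use only gradients require a diameter [14, 15] or lose logarithmic factors [16].

**Main contributions.** Under Assumption 1 we prove the following.

1. One algorithm, which is a descent method from its first iteration, attains the complexity in the abstract for every vector of tolerances (Theorem 4.3). Each objective enters through its own exponent and its own local constant. The leading term does not depend on $m$, $n$ or the initial stepsizes, and the domain may be unbounded.
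2. For positive exponents this leading term is optimal in high dimension, up to a factor depending only on $\min_j\nu_j$ (Theorem 5.1). The lower bound covers deterministic methods that know all the constants and evaluate the objectives.
3. For $\mu_j$-strongly convex objectives with $L_j$-Lipschitz gradients, a restarted version converges R-linearly (Theorem 6.2). Unless the initial stepsizes or radius are too small, its rate is governed by $\max_j\sqrt{L_j/\mu_j}$, plus logarithmic terms.

To our knowledge, no earlier multiobjective algorithm has the first guarantee. Even for $m=1$, we know of no gradient-only method that attains it without a diameter or an accuracy as input.

Several ingredients are borrowed: the value-free subproblem [4], objectivewise scaling [7], secants in place of function values [2, 15], an error allowance in the stepsize test [11], expanding balls [13], and the option of keeping the old iterate [17].

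The new step is to enforce descent of all objectives by a secant test *whose failure also yields the accelerated estimate* (Lemma 4.1). Descent keeps the gaps to a dominating point nonnegative, so each stepsize can be reduced separately without restarting.

**Organization of the paper.** Section 2 contains preliminaries and Section 3 the algorithm. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 treats the strongly convex case, and Section 7 concludes.

## 2. Preliminaries

Inequalities between vectors are componentwise, and $\operatorname{dom}F=\bigcap_j\operatorname{dom}H_j$. We write $\mathbb B(c,r)$ for the closed Euclidean ball, set $\log_2^+a=\max\{0,\log_2a\}$, and use $a/0=+\infty$ for $a>0$.

A point $x\in\operatorname{dom}F$ is *weakly Pareto optimal* if no $z$ satisfies $F(z)<F(x)$. It is *Pareto optimal* if $F(z)\le F(x)$ implies $F(z)=F(x)$.

**Definition 2.1.** Let $x^0\in\operatorname{dom}F$, $\varepsilon\in\mathbb R^m_{++}$ and $D>0$. A point $x$ is an *$(\varepsilon,D)$-Pareto improvement* of $x^0$ if

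(i) $F(x)\le F(x^0)$;

(ii) no $z\in\mathbb B(x^0,D)$ satisfies $F(z)<F(x)-\varepsilon$.

Without (i), it would suffice to minimize one objective and ignore the rest. If $\{F\le F(x^0)\}\subset\mathbb B(x^0,D)$, then (i) and (ii) exclude every $z\in\mathbb R^n$.

The curvature information is
$$b_j(u,y)=\langle\nabla G_j(u)-\nabla G_j(y),u-y\rangle\ge0 .$$
The function $B_1$ of [2] is $\max_jb_j$. We keep the $m$ terms separate.

**Lemma 2.2.** *Fix $y$ and let $\ell_j(u)=G_j(y)+\langle\nabla G_j(y),u-y\rangle+H_j(u)$. Then, for $u\in\operatorname{dom}F$,*
$$\ell_j(u)\le F_j(u)\le\ell_j(u)+b_j(u,y). \tag{2.1}$$

*Proof.* These are the subgradient inequalities for $G_j$ at $y$ and at $u$, respectively. □

We say that $G_j$ is *$(\nu_j,M_j)$-smooth on a set $C$*, with $\nu_j\in[0,1]$ and $M_j>0$, if
$$\|\nabla G_j(u)-\nabla G_j(y)\|\le M_j\|u-y\|^{\nu_j}\qquad\text{for all }u,y\in C\cap\operatorname{dom}F .$$
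In that case $b_j(u,y)\le M_j\|u-y\|^{1+\nu_j}$. On a ball, every finite convex function is $(0,M_j)$-smooth for some $M_j$.

## 3. A new adaptive accelerated descent algorithm

Fix arbitrary initial stepsizes $\bar t_1,\dots,\bar t_m>0$. The algorithm runs in stages, each confined to a ball.

---

**Procedure 3.1: Stage$(c,r)$**

**Preparation.** The center $c$ and the current point $x$ lie in $\operatorname{dom}F$, and $\|x-c\|\le r/2$.

**Step 0.** Set $v=c$, $p=1$, and $t_j=\bar t_j$ for all $j$.

**Step 1.** Put $\tau=8/(p+7)$, $y=x+\tau(v-x)$ and
$$h_j(u)=\langle\nabla G_j(y),u-x\rangle+H_j(u)-H_j(x).$$
Compute
$$w=\operatorname*{arg\,min}_{u\in\mathbb B(c,r)}\varphi(u),\qquad\varphi(u)=\frac1\tau\max_jt_jh_j(u)+\frac12\|u-v\|^2, \tag{3.1}$$
the trial point $\hat x=x+\tau(w-x)$, and
$$\hat t_j=\min\left\{\frac{\frac12\|\hat x-y\|^2+\tau^3r^2/100}{b_j(\hat x,y)},\ \frac{\tau^2r^2/100}{b_j(x,y)}\right\}. \tag{3.2}$$

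**Step 2 (correction).** If $t_j>\hat t_j$ for some $j$, set $t_j:=\hat t_j/2$ for every such $j$ and return to Step 1.

**Step 3 (regular iteration).** Set $x^+=\hat x$ if
$$\tau h_j(w)+b_j(\hat x,y)\le0\quad\text{for all }j, \tag{3.3}$$
and $x^+=x$ otherwise. In both cases update
$$x:=x^+,\qquad v:=\Big(1-\frac\tau2\Big)w+\frac\tau2c,\qquad t_j:=\Big(1+\frac2p\Big)t_j,\qquad p:=p+1 .$$
If $\|x-c\|>r/2$, the stage ends with an *escape*. Otherwise return to Step 1.

---

**Algorithm 3.2: AAMD (Adaptive Accelerated Multiobjective Descent)**

Choose $x^0\in\operatorname{dom}F$ and $r_0>0$, and set $x=x^0$. For $i=0,1,2,\dots$, run Stage$(x^0,2^ir_0)$.

---

Every execution of Step 1 counts as an iteration, including corrections. The current point after $k$ iterations is $x^k$.

An iteration solves one strongly convex subproblem and evaluates the gradients at $y$ and $\hat x$. The gradients at $x$ are already stored. Values of $H_j$ are used, as in [2], but values of $G_j$ are not. Multiplying $F_j$ by $a_j>0$ and dividing $\bar t_j$ by $a_j$ leaves all iterates unchanged.

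By convexity, $x,v,y,w,\hat x$ all lie in $\mathbb B(c,r)\cap\operatorname{dom}F$. In particular, after an escape the current point is admissible for the doubled radius.

**Lemma 3.3.** *We have $F(x^{k+1})\le F(x^k)$ for all $k\ge0$.*

*Proof.* Since $h_j(u)=\ell_j(u)-\ell_j(x)$ and $\ell_j$ is convex, (2.1) gives
$$F_j(\hat x)\le\ell_j(x)+\tau h_j(w)+b_j(\hat x,y). \tag{3.4}$$
The current point changes only when (3.3) holds. Then $F_j(\hat x)\le\ell_j(x)\le F_j(x)$ for all $j$. □

**Lemma 3.4.** *Suppose that each $G_j$ is $(\nu_j,M_j)$-smooth on $\mathbb B(c,r)$. Then the following hold in Stage$(c,r)$.*

*(i) At every iteration,*
$$t_j\ge\min\left\{\frac{\bar t_j}{\tau^2},\ \frac{(\tau^{3/2}r)^{1-\nu_j}}{450M_j}\right\}.$$

*(ii) The number of corrections made while $p\le P$ is at most*
$$\sum_{j=1}^m\log_2^+\big(450\,\bar t_jM_jr^{\nu_j-1}P^{7/2}\big).$$

*Proof.* Put $\delta=\tau^{3/2}r$ and $d=\|\hat x-y\|$. The first numerator in (3.2) is at least
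$$\max\{d,\delta\}^2/100\ge d^{1+\nu_j}\delta^{1-\nu_j}/100,$$
so the first quotient is at least $\delta^{1-\nu_j}/(100M_j)$.

Next, $\|x-y\|=\tau\|v-x\|\le\frac32\tau r$, so the second quotient is at least $(\tau r)^{1-\nu_j}/(225M_j)$. Since $\tau\le1$, we obtain $\hat t_j\ge\delta^{1-\nu_j}/(225M_j)$.

(i) If $t_j$ has not been corrected, then
$$t_j=\bar t_j\prod_{i<p}\Big(1+\frac2i\Big)=\bar t_j\,\frac{p(p+1)}2\ge\frac{\bar t_j}{\tau^2}.$$
Otherwise, $t_j\ge(\tau^{3/2}r)^{1-\nu_j}/(450M_j)$ held just after its last correction. Since then, $t_j$ has not decreased and $\tau$ has not increased.

(ii) Each correction of $t_j$ divides it by more than $2$. Also $\tau\ge1/p\ge1/P$. After the $q$-th correction of $t_j$ we therefore have
$$\frac{(P^{-3/2}r)^{1-\nu_j}}{450M_j}\le t_j\le2^{-q}\,\bar t_jP^2 .$$
Solve for $q$ and sum over $j$. □

## 4. The convergence of Algorithm 3.2-AAMD for the convex case of Problem (P)

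Fix $z\in\mathbb B(c,r)\cap\operatorname{dom}F$. At a given iteration, set
$$W_j=\frac{t_j}{\tau^2},\qquad s=\frac{\tau r^2}{100},\qquad\sigma(u)=\min_jW_j\big(F_j(u)-F_j(z)\big).$$

**Lemma 4.1.** *At every regular iteration, whether or not (3.3) holds,*
$$\sigma(x^+)+\tfrac12\|w-z\|^2\le(1-\tau)\sigma(x)+\tfrac12\|v-z\|^2+2s. \tag{4.1}$$

*Proof.* Since $\hat x-y=\tau(w-v)$, the condition $t_j\le\hat t_j$ reads
$$W_jb_j(\hat x,y)\le\tfrac12\|w-v\|^2+s,\qquad\tau W_jb_j(x,y)\le s. \tag{4.2}$$
The first of these inequalities and the definition of $\varphi$ give
$$W_j\big(\tau h_j(w)+b_j(\hat x,y)\big)\le\varphi(w)+s\quad\text{for all }j. \tag{4.3}$$

Let $\tilde\sigma=\min_jW_j(\ell_j(x)-F_j(z))$. By (2.1) and the second inequality in (4.2),
$$\sigma(x)-s/\tau\le\tilde\sigma\le\sigma(x). \tag{4.4}$$
The function $\varphi$ is $1$-strongly convex, and $h_j(z)\le F_j(z)-\ell_j(x)$. Hence
$$\varphi(w)+\tfrac12\|w-z\|^2\le\varphi(z)\le-\tau\tilde\sigma+\tfrac12\|v-z\|^2. \tag{4.5}$$

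**Case 1: (3.3) holds.** By (3.4) and (4.3), $\sigma(x^+)\le\tilde\sigma+\varphi(w)+s$. Adding (4.5) gives
$$\sigma(x^+)+\tfrac12\|w-z\|^2\le(1-\tau)\tilde\sigma+\tfrac12\|v-z\|^2+s .$$
Now (4.1) follows from $\tilde\sigma\le\sigma(x)$.

**Case 2: (3.3) fails.** The left side of (4.3) is positive for some $j$, so $\varphi(w)>-s$. By (4.4) and (4.5),
$$\tfrac12\|w-z\|^2\le-\tau\sigma(x)+\tfrac12\|v-z\|^2+2s .$$
Adding $\sigma(x^+)=\sigma(x)$ to both sides gives (4.1). □

The next lemma shows that a stage with a large radius cannot escape, and that a stage which has not escaped certifies its own accuracy.

**Lemma 4.2.** *Consider a regular iteration of Stage$(c,r)$ that uses $\tau,t_1,\dots,t_m$ and produces $x^+$. Let $F(z)\le F(x^+)$.*

*(i) If $\|z-c\|\le r/8$, this iteration is not an escape.*

*(ii) If this iteration is not an escape and $R\ge\max\{r,2\|z-c\|\}$, then*
$$\min_jt_j\big(F_j(x^+)-F_j(z)\big)\le\tau^2rR. \tag{4.6}$$

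*Proof.* Assume first that $z\in\mathbb B(c,r)$. By Lemma 3.3, the gaps $F_j(x)-F_j(z)$ are nonnegative at all current points up to and including $x^+$. We claim that, at the start of every iteration of the stage up to the one considered,
$$E:=(1-\tau)\sigma(x)+\tfrac12\|v-z\|^2\le\Gamma:=\tfrac12\|c-z\|^2+\frac{r^2}{25}. \tag{4.7}$$

At the first iteration $\tau=1$ and $v=c$, so (4.7) holds. A correction only decreases some $W_j$. Since the gaps are nonnegative, it cannot increase $E$.

Now take a regular iteration, and mark the quantities of the following iteration with a prime. Then
$$(1-\tau')W_j'=\frac{(p+2)(p+8)}{64}\,t_j\le\frac{(p+3)(p+7)}{64}\,t_j=\Big(1-\frac\tau2\Big)W_j .$$
Using the nonnegativity of the gaps, the convexity of $\|\cdot-z\|^2$ and Lemma 4.1, we get
$$\begin{aligned}E'&\le\Big(1-\frac\tau2\Big)\Big(\sigma(x^+)+\tfrac12\|w-z\|^2\Big)+\frac\tau4\|c-z\|^2\\&\le\Big(1-\frac\tau2\Big)\Gamma+2s+\frac\tau2\Big(\Gamma-\frac{r^2}{25}\Big)=\Gamma .\end{aligned}$$
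This proves (4.7). At the iteration considered, (4.1) and $2s\le r^2/50$ now yield
$$\sigma(x^+)+\tfrac12\|w-z\|^2\le\tfrac12\|c-z\|^2+\frac{3r^2}{50}. \tag{4.8}$$

(i) Since $\sigma(x^+)\ge0$, (4.8) gives
$$\|w-z\|^2\le\Big(\frac1{64}+\frac3{25}\Big)r^2<\Big(\frac{3r}8\Big)^2 .$$
Hence $\|w-c\|<r/2$. The point $x^+$ lies on the segment $[x,w]$, and therefore in $\mathbb B(c,r/2)$.

(ii) Here $z$ need not lie in the ball. Put $\lambda=r/R\le1$ and $z'=(1-\lambda)x^++\lambda z$. Then $\|z'-c\|\le r/2+r/2=r$, and convexity gives
$$F_j(x^+)-F_j(z')\ge\lambda\big(F_j(x^+)-F_j(z)\big)\ge0 .$$
Applying (4.8) to $z'$, we obtain $\lambda\min_jW_j(F_j(x^+)-F_j(z))\le r^2$. This is (4.6). □

**Theorem 4.3.** *Let Assumption 1 hold. Let $D>0$ and $R=\max\{r_0,16D\}$, and suppose that each $G_j$ is $(\nu_j,M_j)$-smooth on $\mathbb B(x^0,R)$. For $\varepsilon\in\mathbb R^m_{++}$ define*
$$N=\max_j\max\left\{\Big(\frac{450M_jR^{1+\nu_j}}{\varepsilon_j}\Big)^{\frac2{1+3\nu_j}},\ \Big(\frac{R^2}{\bar t_j\varepsilon_j}\Big)^{\frac14},\ 1\right\},$$
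$$\nu=\min_j\nu_j,\qquad S=1+\log_2\frac R{r_0},\qquad C=\sum_{j=1}^m\log_2^+\big(450\,\bar t_jM_jr_0^{\nu_j-1}(8N)^{7/2}\big).$$
*Then the iterate $x^K$ of Algorithm 3.2 is an $(\varepsilon,D)$-Pareto improvement of $x^0$ for every*
$$K>8N\min\Big\{\frac7\nu,\,S\Big\}+S(1+C). \tag{4.9}$$

*Proof.* Lemma 3.3 gives $F(x^K)\le F(x^0)$. Suppose that some $z\in\mathbb B(x^0,D)$ satisfies $F(z)<F(x^K)-\varepsilon$. Then $F(z)<F(x^k)-\varepsilon$ for all $k\le K$. We show that $K$ is at most the right side of (4.9).

**Part 1: the radii.** By Lemma 4.2(i), a stage with $r\ge8D$ does not escape during the first $K$ iterations. So every radius used in these iterations is at most $R$, and there are at most $S$ stages.

**Part 2: the length of a stage.** Consider a regular iteration that is not an escape, in a stage of radius $r$. By Lemma 4.2(ii), $t_j\varepsilon_j\le\tau^2rR$ for some $j$. By Lemma 3.4(i), either
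$$\tau^{-4}\le\frac{rR}{\bar t_j\varepsilon_j}\qquad\text{or}\qquad\tau^{-(1+3\nu_j)/2}\le\frac{450M_jr^{\nu_j}R}{\varepsilon_j}.$$
The exponents $1/4$ and $2\nu_j/(1+3\nu_j)$ are both at least $\nu/4$, and $r\le R$. In either case,
$$\frac{p+7}8=\frac1\tau\le N\Big(\frac rR\Big)^{\nu/4}.$$
Thus every value of $p$ used in the stage is at most $\max\{1,8N(r/R)^{\nu/4}\}\le8N$. The stage therefore contains at most $1+8N(r/R)^{\nu/4}$ regular iterations. By Lemma 3.4(ii) and $r\ge r_0$, it contains at most $C$ corrections.

**Part 3: summation.** The radii double and do not exceed $R$. Hence the sum of $(r/R)^{\nu/4}$ over all stages is at most $S$. For $\nu>0$ it is also at most $(1-2^{-\nu/4})^{-1}$.

By concavity in $\nu$, we have $1-2^{-\nu/4}\ge(1-2^{-1/4})\nu\ge\nu/7$. Summing the bounds of Part 2 over the stages completes the proof. □

The algorithm does not depend on $\varepsilon$, $D$, $\nu_j$ or $M_j$. A single run therefore satisfies (4.9) for all admissible choices of them.

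For a fixed problem, the first term in $N$ grows at least like $\varepsilon_j^{-1/2}$. The term containing $\bar t_j$ and the logarithmic term $S(1+C)$ are thus of lower order. When $\nu=0$, the leading term is multiplied by $S$.

**Corollary 4.4.** *Let Assumption 1 hold, and let $\{x^k\}$ be generated by Algorithm 3.2.*

*(i) Every cluster point $\bar x$ is weakly Pareto optimal and satisfies $F(\bar x)\le F(x^0)$.*

*(ii) If some $z$ satisfies $F(z)\le F(x^k)$ for all $k$, as it does under Assumption 4 of [2], then $\{x^k\}$ is bounded. Moreover, only $\mathcal O(\log K)$ of the first $K$ iterations are corrections.*

*(iii) Suppose that $\{F\le F(x^0)\}\subset\mathbb B(x^0,D)$ and that $\nabla G_j$ is $L_j$-Lipschitz on $\mathbb B(x^0,R)$, where $R=\max\{r_0,16D\}$. Then, for all sufficiently large $K$,*
$$\sup_{z}\min_j\frac{F_j(x^K)-F_j(z)}{L_j}\le\frac{450\cdot58^2\,R^2}{K^2}.$$

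*Proof.* (i) Lower semicontinuity and Lemma 3.3 give $F(\bar x)\le F(x^k)$ for all $k$. Suppose that $F(z)<F(\bar x)$. Then Theorem 4.3, with all $\nu_j=0$, $D=\|z-x^0\|$ and $\varepsilon=\frac12(F(\bar x)-F(z))$, is contradicted for large $K$.

(ii) By Lemma 4.2(i), there are finitely many stages. The count of corrections follows from Lemma 3.4(ii) with $\nu_j=0$ and $P=K$.

(iii) Apply Theorem 4.3 with $\nu_j=1$, $M_j=L_j$ and $\varepsilon_j=450\cdot58^2L_jR^2/K^2$. For large $K$ we have $N=K/58$. The right side of (4.9) is then at most $56N+\mathcal O(\log N)<K$. □

## 5. A matching lower bound

Theorem 4.3 charges for the hardest objective. One might hope to stop sooner, because condition (ii) of Definition 2.1 concerns only simultaneous improvement. The next theorem rules this out, even when all the other objectives are linear.

The proof uses the smoothed maximum of Guzmán and Nemirovski [18], with one extra variable that couples the objectives.

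**Theorem 5.1.** *Fix an index $j_0$, an exponent $\nu\in[0,1]$, numbers $M,D>0$, and $\varepsilon\in\mathbb R^m_{++}$. Let*
$$K+1\le\Big(\frac{MD^{1+\nu}}{384\,\varepsilon_{j_0}}\Big)^{\frac2{1+3\nu}}.$$
*Consider any deterministic method on $\mathbb R^{2K+3}$ that evaluates all $G_j$ and $\nabla G_j$ at $K$ points and then returns a point. There is a problem (P) such that:*

- *all $H_j$ are zero;*
- *$G_{j_0}$ is convex and $(\nu,M)$-smooth on the whole space;*
- *the other $G_j$ are linear;*
- *the returned point is not an $(\varepsilon,D)$-Pareto improvement of $x^0=0$.*

*Proof.* Put $q=K+1$, $\eta=D/(48q^{3/2})$ and $a=M\eta^\nu/2$. Write points as $(u,\xi)\in\mathbb R^{2q}\times\mathbb R$. For orthonormal vectors $e_1,\dots,e_q$, to be chosen below, let
$$g(u)=\max_{1\le i\le q}\{\langle e_i,u\rangle-2\eta i\},\qquad\Phi(u)=\min_{u'}\Big\{g(u')+\frac{\|u'-u\|^2}{2\eta}\Big\}.$$

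The function $g$ is convex and $1$-Lipschitz. Its Moreau envelope $\Phi$ is therefore convex and satisfies $g-\eta/2\le\Phi\le g$. Moreover, $\|\nabla\Phi\|\le1$ and $\nabla\Phi$ is $1/\eta$-Lipschitz. The minimizer $u'$ lies in $\mathbb B(u,\eta)$, so $\Phi(u)$ and $\nabla\Phi(u)$ depend only on the restriction of $g$ to that ball.

Define
$$G_{j_0}(u,\xi)=a\Big(\Phi(u)+\frac{\xi}{4\sqrt q}\Big),\qquad G_j(u,\xi)=-\frac{8\varepsilon_j}D\,\xi\quad(j\ne j_0).$$
If $m=1$, omit the term in $\xi$. Since $\min\{2,d/\eta\}\le2(d/\eta)^\nu$ for $d>0$, the function $G_{j_0}$ is $(\nu,M)$-smooth.

Let $(u^i,\xi^i)$, $i\le K$, be the queries, and let $(u^q,\xi^q)$ be the output. Once $u^i$ is known, choose $e_i$ orthogonal to $u^1,\dots,u^i$ and to $e_1,\dots,e_{i-1}$. For $l>i$ and $u\in\mathbb B(u^i,\eta)$, we then have
$$\langle e_l,u\rangle-2\eta l\le-\eta-2\eta i\le\langle e_i,u\rangle-2\eta i .$$
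The answer to query $i$ thus depends only on $e_1,\dots,e_i$, so the construction is consistent. At the output,
$$\Phi(u^q)\ge-2\eta q-\frac\eta2\ge-\frac D{16\sqrt q}. \tag{5.1}$$

Suppose that the output satisfies condition (i) of Definition 2.1, and let $m\ge2$. A linear objective forces $\xi^q\ge0$. Since $\Phi(0)\le0$, objective $j_0$ and (5.1) force $\xi^q\le D/4$.

Take
$$z=\Big(-\frac D{2\sqrt q}\sum_{i=1}^qe_i,\ \frac D2\Big)\in\mathbb B(0,D).$$
For $j\ne j_0$, we have $G_j(u^q,\xi^q)-G_j(z)\ge2\varepsilon_j$. Finally,
$$G_{j_0}(u^q,\xi^q)-G_{j_0}(z)\ge\frac{aD}{\sqrt q}\Big(-\frac1{16}+\frac12-\frac18\Big)>\frac{aD}{4\sqrt q}\ge\frac{MD^{1+\nu}}{384\,q^{(1+3\nu)/2}}\ge\varepsilon_{j_0}.$$
The last estimate also holds for $m=1$. Hence condition (ii) fails. □

Choose $j_0$ to maximize $(M_jD^{1+\nu_j}/\varepsilon_j)^{2/(1+3\nu_j)}$. When $r_0\le16D$ and $\min_j\nu_j>0$, the leading term of (4.9) matches Theorem 5.1 up to a factor $\mathcal O(1/\min_j\nu_j)$. Knowing the constants and evaluating the objectives therefore cannot improve the order of the complexity.

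## 6. Linear convergence rate for the strongly convex case of Problem (P)

**Assumption 2.** Each $F_j$ is $\mu_j$-strongly convex with $\mu_j>0$, and each $\nabla G_j$ is $L_j$-Lipschitz on $\operatorname{dom}F$.

We use the familiar device of restarting with a doubled guess of the condition number (see, e.g., [19]). Here an escape signals that the guess should be doubled.

---

**Algorithm 6.1: Restarted AAMD**

**Step 0.** Set $c=x=x^0$, $r=r_0$ and $\omega=1$.

**Step 1.** Run Stage$(c,r)$. Stop it at an escape, or after the first regular iteration with $\tau^2\le1/\omega$.

**Step 2.** If the stage escaped, set $r:=2r$ and $\omega:=2\omega$. Otherwise call the stage *completed*, and set $c:=x$ and $r:=r/2$. Return to Step 1.

---

Let $d(x)=\sup\{\|z-x\|:F(z)\le F(x)\}$, which is finite on $\operatorname{dom}F$ by strong convexity. Put
$$\kappa=\max_j\frac{\max\{450L_j,1/\bar t_j\}}{\mu_j},\qquad\bar\omega=\max\Big\{1,\,320\kappa,\,\frac{4d(x^0)}{r_0}\Big\},$$
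$$T=8\sqrt{\bar\omega}+\sum_{j=1}^m\log_2^+\big(450\,\bar t_jL_j(8\sqrt{\bar\omega})^{7/2}\big).$$

**Theorem 6.2.** *Under Assumptions 1 and 2, the iterates of Algorithm 6.1 converge to a Pareto optimal point $x^*$ with $F(x^*)\le F(x^0)$. For every integer $i\ge1$,*
$$\|x^k-x^*\|\le2^{-i}\bar\omega r_0\qquad\text{for all }k\ge(i+\log_2\bar\omega)T .$$
*If $\bar t_j\ge1/L_j$ for all $j$ and $r_0\ge d(x^0)$, then $\bar\omega=\mathcal O(1+\max_jL_j/\mu_j)$.*

*Proof.* Put $\gamma=r/\omega$. An escape leaves $\gamma$ unchanged, and a completion halves it.

Consider a completed stage that ends at $x$. Let $F(z)\le F(x)$ and $d=\|z-x\|$. The midpoint $z'$ of $x$ and $z$ satisfies
$$F_j(x)-F_j(z')\ge\frac{\mu_jd^2}8,\qquad\|z'-c\|\le\frac{r+d}2 .$$
Lemma 3.4(i) gives $t_j\ge1/(\kappa\mu_j)$. Apply Lemma 4.2(ii) to $z'$ with $R=r+d$. With $\Omega=\max\{\omega,160\kappa\}$, we obtain
$$d^2\le8\kappa\gamma(r+d)\le\frac{\Omega\gamma}{20}(\Omega\gamma+d).$$
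Solving this quadratic inequality gives $d\le\Omega\gamma/4$. Hence
$$d(x)\le\Omega\gamma/4. \tag{6.1}$$

The following stages centered at $x$ have parameters $\omega'\ge\omega$ and radii $\omega'\gamma/2$. By Lemma 3.3, such a stage can escape only if $d(x)>\omega'\gamma/4$. By (6.1), this forces $\omega'<\Omega$, and thus $\omega'<160\kappa$.

Before the first completion, an escape similarly requires $\omega<2d(x^0)/r_0$. Therefore $\omega\le\bar\omega$ throughout, and there are at most $\log_2\bar\omega$ escapes.

In every stage $p\le8\sqrt{\bar\omega}$. By Lemma 3.4(ii), a stage has at most $T$ iterations. So the $i$-th completion occurs within $(i+\log_2\bar\omega)T$ iterations.

That stage has $\gamma=2^{1-i}r_0$. By (6.1), all later iterates lie within $2^{-i-1}\bar\omega r_0$ of its final point. This proves convergence and the stated estimate.

Lower semicontinuity gives $F(x^*)\le F(x^k)$ for all $k$. Any $z$ with $F(z)\le F(x^*)$ therefore lies in the same shrinking balls, so $z=x^*$. Thus $x^*$ is Pareto optimal. The last assertion follows from the definition of $\bar\omega$. □

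## 7. Conclusions

For convex composite problems with Hölder gradients, the secants used in [2] suffice to attain the optimal order of complexity for Pareto improvement. This holds for all tolerances at once, with descent in every objective and with each objective measured by its own smoothness.

The results have the following limits.

- They require convexity, so the nonconvex Quacavex case of [2] is not covered.
- Without strong convexity, we prove weak Pareto optimality of cluster points, but not convergence of the whole sequence.
- A correction discards its trial point, which the algorithms of [2] never do. All bounds count these iterations.
- The subproblem contains a ball constraint and is assumed to be solved exactly.
- The absolute constants are large and have not been optimized, and we report no numerical experiments.
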